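\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbf{N}}
\newcommand{\Baire}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Sig}[1]{\boldsymbol{\Sigma}^0_{#1}}
\newcommand{\Pii}[1]{\boldsymbol{\Pi}^0_{#1}}
\newcommand{\Del}[1]{\boldsymbol{\Delta}^0_{#1}}
\newcommand{\uni}{\mathsf{uni}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\mn}{\mathsf{min}}
\newcommand{\cof}{\mathsf{cof}}
\newcommand{\Uni}{\mathrm{Uni}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Min}{\mathrm{Min}}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
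\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{\large\sc Borel Representations of Integers\\
and the Min/Max Hierarchy\\ of Kolmogorov Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff attached Kolmogorov complexities to the
Church, cardinal and ordinal representations of integers. In each case
they found a complexity given by jump oracles and infinite computations.
We prove the general classification behind these examples. Suppose that
the complexity of a Borel representation satisfies the triangle
inequality along nondecreasing sequences, with any recursive loss,
relative to all sufficiently powerful oracles. Then, for all sufficiently
powerful oracles $X$, it equals up to a constant one of $K$, $K_{\mx}$,
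$K_{\mn}$ relativized to a fixed countable iterate of the jump of $X$.
All these complexities occur. Again for Borel representations and
sufficiently powerful oracles, the jump versions of $K$ itself are
characterized by each of three laws: symmetry of information, the full
triangle inequality, and conservation of information.
\end{abstract}

\section{Kolmogorov complexities}

\begin{notation}\label{not}\mbox{}\\
1) $f\leqct g$ means $f\leq g+O(1)$. The associated equivalence and
strict order are written $\eqct$ and $\supct$. We write $\log n$ for
$\log_2(n+2)$, and $\langle\,,\rangle$ for a recursive pairing of
integers.
\medskip\\
2) Oracles are points of the Baire space $\Baire=\nat^\nat$. A property
of $X$ holds {\em on a cone} if there is $X_0$ such that it holds for all
$X\geq_T X_0$. It holds {\em cofinally} if, for every $X_0$, it holds for
some $X\geq_T X_0$. Additive constants may depend on $X$.
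\medskip\\
3) $W^X_{p,x}\subseteq\nat$ is the set enumerated by the program
$p\in\{0,1\}^*$ on input $x\in\nat$ with oracle $X$. The programming
language is optimal: every uniformly $X$-r.e.\ family $(V_{p,x})$ has the
form $V_{p,x}=W^X_{ep,x}$ for some word $e$.
\medskip\\
4) If $S\subseteq Z\times\nat$ then $S(z)=\{n:(z,n)\in S\}$.
\end{notation}

\subsection{The Min/Max hierarchy}

A program enumerates a set, and some convention $\rho$ says which integer
this set stands for. Each convention has its own plain complexity.

\begin{definition}
For a partial map $\rho$ from $P(\nat)$ to $\nat$, let
\[
K^X_\rho(y\mid x)=\min\{|p|:\rho(W^X_{p,x})=y\},\qquad
K^X_\rho(y)=K^X_\rho(y\mid 0).
\]
The maps $\uni$, $\mx$, $\mn$ send a set to its unique, greatest and
least element respectively, when there is one.
\end{definition}

Up to a constant, $K^X_{\uni}$ is the usual complexity $K^X$, and
$K^X_{\mx}$ is the complexity $K^{X,\infty}$ of possibly infinite
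computations with unary output. The following comparison holds for every
oracle, by relativization of \cite[Theorems 4.1, 4.2]{FGmaxmin}; see also
Becher, Daicz and Chaitin, 2001 \cite{BDC}.

\begin{proposition}\label{prop:hier}
$K^X\supct K^X_{\mx}\supct K^{X'}$ and
$K^X\supct K^X_{\mn}\supct K^{X'}$, while $K^X_{\mx}$ and $K^X_{\mn}$
are $\leqct$-incomparable.
\end{proposition}

Iterating the jump gives the {\em Min/Max hierarchy} of \cite{FGrefine}.
Ferbus-Zanda and Grigorieff, 2002 \cite{FG}, represented integers by
iterators of functions, cardinals, differences of cardinals and order
types, and proved
\[
K_{Church}\eqct K,\quad K_{card}\eqct K_{\mx},\quad
K_{\Delta card}\eqct K^{\emptyset'},\quad
K_{ord}\eqct K^{\emptyset'}_{\mx}.
\]
The further examples of \cite{FGset} also fall in the hierarchy. These
authors propose Kolmogorov complexity as a tool for classifying
representations. Each of their equalities rests on its own simulation,
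which leaves two questions.
\begin{enumerate}
\item[(Q1)] {\em What forces a representation into the Min/Max
hierarchy?}\\
Some condition is needed (Example \ref{ex:outside}). We show that, for
Borel representations and on a cone, a weak triangle inequality suffices,
once the hierarchy is continued through the countable ordinals (Theorem
\ref{thm:main}).
\item[(Q2)] {\em Which representations obey the usual laws of algorithmic
information?}\\
In the same setting, exactly those whose complexity is $K$ relativized to
an iterated jump (Theorem \ref{thm:jump}).
\end{enumerate}

\subsection{Borel classes and transfinite jumps}

A {\em space} is a copy of $\Baire$, such as $\Baire^k$, $\Baire^\nat$ or
the topological sum $\bigsqcup_{k\geq1}\Baire^k$. The letters $\xi,\eta$
denote countable ordinals $\geq1$. For $\xi>1$ put
$\Pii{<\xi}=\bigcup_{\eta<\xi}\Pii\eta$, and let $\Pii{<1}$ be the class
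of clopen sets. For a countable ordinal $\alpha\geq 0$, the jump
$X^{(\alpha)}$ is taken along a fixed well-ordering of type $\alpha$. On
a cone, its degree does not depend on this choice.

We use the following classical facts. See \cite{Martin} for (F1),
\cite[\S22]{Kechris} for (F2)--(F4), and \cite{AK} for the
hyperarithmetical hierarchy, of which (F5) is the relativized form.
\begin{enumerate}
\item[(F1)] Games on integers with Borel payoff are determined.
\item[(F2)] Every $\Sig\xi$ set is a countable union of $\Pii{<\xi}$
sets, and these are $\Del\xi$. Hence, if $S\subseteq Z\times\nat$ is
$\Sig\xi$, some partial function with $\Sig\xi$ fibres chooses an element
in each nonempty $S(z)$.
\item[(F3)] $\Sig\xi$ has universal sets parametrized by $\Baire$.
\item[(F4)] (Kuratowski) Given countably many $\Sig\xi$ sets, there is a
finer Polish topology, consisting of $\Sig\xi$ sets, in which they are
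open.
\item[(F5)] The relation $n\in W^{X^{(\alpha)}}_{p,x}$ is
$\Sig{1+\alpha}$ in $(X,p,x,n)$. Conversely, let
$S\subseteq\Baire\times\nat$ be $\Sig{1+\alpha}$. Then on a cone, for
every $X$-recursive sequence $(z_j)$, the sets $S(z_j)$ are uniformly
r.e.\ in $X^{(\alpha)}$.
\end{enumerate}

\subsection{Earlier classifications}

Shen's axioms (see \cite[\S10]{Shen}, and Taveneaux \cite{Tav})
characterize $K$ by conservation of information, a counting condition and
approximability from above. The last axiom fixes the oracle in advance.
We assume no bound on the Borel rank of a representation, so the oracle
has to be produced by the proof.

Steel, 1982 \cite{Steel}, and Becker, 1988 \cite{Becker}, classified
uniformly invariant jump operators on a cone. Kihara and Montalb\'an did
so for many-one degrees \cite{KM1}, and described the Wadge degrees of
Borel functions with values in a better-quasi-order \cite{KM2}. Our
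results are in the same spirit. However, $\nat$ with equality is not a
better-quasi-order, and additive constants lead to a coarser reducibility
than Wadge's.

The study of Kolmogorov complexity on a cone through Borel games comes
from Muchnik, Mezhirov, Shen and Vereshchagin \cite{MMSV}. Our games are
variants of Wadge's game \cite{Wadge} and of the game for Steel's
hierarchy of norms \cite{Duparc}. The removal of finite lists in
\S\ref{sub:bounded} and \S\ref{sub:unbounded} is akin to Beigel's
nonspeedup theorem \cite{BGGO}. The two exhaustion arguments in
Proposition \ref{prop:tame} adapt the Hausdorff--Kuratowski analysis of
$\Del{\xi+1}$ sets \cite[\S22]{Kechris} and Wadge's analysis of $\Del\xi$
sets for limit $\xi$ \cite{Wadge}.

\section{Representations of integers}

\subsection{Borel representations}

\begin{definition}
A {\em (Borel) representation} is a surjective partial map $\rho$ from
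$P(\nat)$ onto $\nat$ such that every $\rho^{-1}(n)$ is a Borel subset of
Cantor space.
\end{definition}

We only consider oracles $X$ which uniformly enumerate sets representing
$0,1,2,\ldots$ This holds on a cone, and it makes $K^X_\rho$ finite.

\begin{example}
Code a partial function by its graph, a pair of sets by their join, and
an effective operation by its action on finite functions. Then $Church$,
$card$, $\Delta card$ (restricted to nonnegative values) and $ord$ are
Borel representations. So is any Borel invariant of countable structures
with range $\nat$, such as the dimension of a rational vector space or
the number of components of a graph.
\end{example}

\begin{example}\label{ex:outside}\mbox{}\\
1) {\bf A simple representation outside the hierarchy.}
Let $\cof(\nat\setminus\{n\})=n$. Relative to every oracle,
$K\supct K_{\cof}\supct K_{\mx}$.

The non-strict inequalities are clear. Among the ordinary programs of
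length $<k$, let $n_k$ be the number of those which halt and $t_k$ their
largest running time. The integer $\langle k,t_k\rangle$ has
$K_{\cof}\leq\log k+O(1)$ and $K\geq k-O(1)$. Also
$K_{\mx}(n_k)\leq\log k+O(1)$. Since $n_k<2^k$, it can be computed from
$k$ and an enumeration of $\nat\setminus\{n_k\}$. Hence
$K_{\cof}(n_k)\geq k-O(\log k)$.
\medskip\\
2) {\bf Continuum many complexities.}
Given $T\subseteq\nat$, represent every integer by $\uni$, and let the
elements of $T$ also be represented by $\Delta card$. On a cone, the
complexity is $K^{X'}$ on $T$ and $K^X$ off $T$. The difference
$K^X-K^{X'}$ is unbounded on every infinite $X$-recursive set. So sets
$T$ with infinite symmetric difference give different complexities.
\medskip\\
3) {\bf Cones are needed.}
For any oracle $A$, put $\rho(\{\langle p,x\rangle\})=\uni(W^A_{p,x})$,
with words coded as integers. This representation is Borel, and its
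unrelativized complexity is $K^A$.
\end{example}

\subsection{Translations and a converse to the invariance theorem}

A point $w\in\Baire$ is a {\em name} of the set
$E(w)=\{w(t)-1:w(t)>0\}$. We write $\rho(w)$ for $\rho(E(w))$. Each
$W^X_{p,x}$ has an $X$-recursive name $w^X_{p,x}$, uniformly in $p,x$.

From now on, a {\em function} on a space is a partial map into $\nat$
with Borel fibres. Continuous maps between spaces are total. A
{\em majorant} of $f$ is a function which is defined and $\geq f$ on all
of $\dom f$.

\begin{definition}
We write $f\preceq_m g$ if there are continuous maps
$\varphi_1,\ldots,\varphi_m$ such that, for every $z\in\dom f$,
\[
f(z)=g(\varphi_i(z))\quad\mbox{for at least one }i.
\]
We write $f\preceq g$ if this holds for some $m$, and $f\equiv g$ if
$f\preceq g\preceq f$.
\end{definition}

The relation $\preceq$ is transitive. The following properties will be
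used freely.
\begin{itemize}
\item Constants are $\preceq_1\rho$. The property $f\preceq_m\rho$ is
preserved by restriction, by continuous substitution, and by gluing along
a countable clopen partition.
\item If $f(z)$ is always one of $f_1(z),\ldots,f_l(z)$ and each
$f_i\preceq\rho$, then $f\preceq\rho$. In particular this applies to
$\max(f_1,f_2)$.
\end{itemize}

\begin{lemma}\label{lem:game}
Let $\rho$ be a representation, $f$ a function and $m\geq1$.\\
1) $f\not\preceq_m\rho$ if and only if there is a continuous
$\delta:\Baire^m\to\dom f$ such that $f(\delta(w))\neq\rho(w_i)$ for all
$w$ and $i$ with $\rho(w_i)$ defined.\\
2) $f$ has no majorant $\preceq_m\rho$ if and only if there is such a
$\delta$ with $>$ in place of $\neq$.
\end{lemma}

\begin{proof}
1) At round $t$, player I plays $z(t)$, then II plays
$w_1(t),\ldots,w_m(t)$. Player II wins if $z\notin\dom f$ or
$f(z)=\rho(w_i)$ for some $i$. A winning strategy for II gives
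$f\preceq_m\rho$, and one for I gives $\delta$. By (F1), one of the two
exists.

Suppose that both $\delta$ and $\varphi_1,\ldots,\varphi_m$ exist. Build
$w$ by stages. At each stage, $w_i$ enumerates the least new integer
which the part of $w$ already built forces into
$E(\varphi_i(\delta(w)))$. If there is none, it writes $0$. By continuity
$E(w_i)=E(\varphi_i(\delta(w)))$ for all $i$. So
$\rho(w_i)=f(\delta(w))$ for some $i$, a contradiction.
\medskip\\
2) Argue in the same way with the condition $f(z)\leq\rho(w_i)$. A
winning strategy for II gives a majorant: take the value $\rho(w_i)$ for
the least successful $i$.
\end{proof}

\begin{lemma}\label{lem:diag}
If $f\not\preceq\rho$ then, on a cone, there is an $X$-recursive sequence
$(z_L)_{L\in\nat}$ in $\dom f$ such that $K^X_\rho(f(z_L))>L$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:game} gives a map $\delta_m$ for each $m$. Let $X$ compute
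these maps uniformly. To get $z_L$, apply $\delta_m$ with $m=2^{L+1}-1$
to the names $w^X_{p,0}$, $|p|\leq L$.
\end{proof}

\begin{theorem}\label{thm:inv}
Let $\rho,\sigma$ be Borel representations.\\
1) If $\sigma\preceq\rho$ then $K^X_\rho\leqct K^X_\sigma$ on a cone,
also for conditional complexities.\\
2) Otherwise, on a cone, for every total $X$-recursive $h$ there is $y$
with $K^X_\rho(y)>h(K^X_\sigma(y))$.
\end{theorem}

\begin{proof}
1) Let $X$ compute $\varphi_1,\ldots,\varphi_m$. Apply optimality to the
$m$ families $E(\varphi_i(w^X_{p,x}))$.
\medskip\\
2) We may take $h$ nondecreasing. Apply Lemma \ref{lem:diag} to $\sigma$
and let $y=\sigma(z_{h(k)})$. Then $K^X_\rho(y)>h(k)$, whereas
$K^X_\sigma(y)\leq\log k+O(1)\leq k$ for large $k$.
\end{proof}

\subsection{Triangle inequalities}

\begin{definition}\label{def:triangle}
Let $K^X_\rho(y\uparrow x)$ be the least length of a program $p$ such
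that
\[
\rho(W^X_{p,0})\leq\rho(W^X_{p,1})\leq\cdots\leq\rho(W^X_{p,x})=y,
\]
all these terms being defined. Nothing is required on inputs $>x$.

We say that $\rho$ satisfies the {\em monotone triangle inequality} if,
cofinally in $X$, there is a total $X$-recursive $h$ such that
\[
K^X_\rho(y)\leq h\bigl(K^X_\rho(x)+K^X_\rho(y\uparrow x)\bigr)
\quad\mbox{for all }x,y.
\]
The {\em full triangle inequality} is the same statement with
$K^X_\rho(y\mid x)$ in place of $K^X_\rho(y\uparrow x)$.
\end{definition}

Since $K^X_\rho(y\mid x)\leq K^X_\rho(y\uparrow x)$, the monotone
inequality is the weaker one. Both can be read on names. Define a
function on $\Baire^\nat$ by
\[
\rho^\circ(a,b_0,b_1,\ldots)=\rho(b_{\rho(a)}).
\]
Let $\rho^\uparrow$ be its restriction to the points at which
$\rho(b_0),\ldots,\rho(b_{\rho(a)})$ are all defined and nondecreasing.

\begin{proposition}\label{prop:triangle}
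A Borel representation $\rho$ satisfies the monotone (resp.\ full)
triangle inequality if and only if $\rho^\uparrow\preceq\rho$ (resp.\
$\rho^\circ\preceq\rho$). In that case the inequality holds on a cone
with $h(k)=k+O(\log k)$.
\end{proposition}

\begin{proof}
Suppose $\rho^\uparrow\preceq_m\rho$ and let $X$ compute the maps
$\varphi_i$. Let $p,q$ witness $K^X_\rho(x)$ and $K^X_\rho(y\uparrow x)$.
One of the names $\varphi_i(w^X_{p,0},w^X_{q,0},w^X_{q,1},\ldots)$
represents $y$. Coding $(i,p,q)$ takes $|p|+|q|+O(\log|p|)$ bits.

Suppose $\rho^\uparrow\not\preceq\rho$. Take $X$ in the cone of Lemma
\ref{lem:diag}, and let $h$ be $X$-recursive and, without loss of
generality, nondecreasing. Write $z_{h(k)}=(a,b_0,b_1,\ldots)$,
$x=\rho(a)$ and $y=\rho(b_x)$. Then $K^X_\rho(y)>h(k)$, whereas
\[
K^X_\rho(x)+K^X_\rho(y\uparrow x)\leq2\log k+O(1)\leq k
\]
for large $k$. The proof for $\rho^\circ$ is the same.
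\end{proof}

\subsection{Canonical representations}

\begin{definition}
A function $f$ on $Z$ belongs to $\Uni_\xi$, $\Max_\xi$ or $\Min_\xi$ if
there is a $\Sig\xi$ set $S\subseteq Z\times\nat$ such that
$f(z)=\kappa(S(z))$ for all $z\in\dom f$, where $\kappa$ is $\uni$, $\mx$
or $\mn$ respectively.
\end{definition}

Equivalently, the sets $\{f=n\}$, resp.\ $\{f\geq n\}$, resp.\
$\{f\leq n\}$, are $\Sig\xi$ relative to $\dom f$. In particular
$\Uni_\xi=\Max_\xi\cap\Min_\xi$.

By (F3), fix a $\Sig\xi$ set $U\subseteq\Baire\times\Baire\times\nat$
universal for the $\Sig\xi$ subsets of $\Baire\times\nat$. For
$\kappa\in\{\uni,\mx,\mn\}$, let $\kappa_\xi$ send the set coding the
graphs of $c,z\in\Baire$ to $\kappa(U(c,z))$. It is undefined on other
sets.

\begin{proposition}\label{prop:canon}\mbox{}\\
1) $\kappa_\xi$ is a Borel representation. It belongs to the class
associated to $\kappa$ and $\xi$, and every function of this class is
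$\preceq_1\kappa_\xi$.\\
2) If a representation $\rho$ belongs to one of these classes, so does
$\rho^\uparrow$. Hence $\kappa_\xi$ satisfies the monotone triangle
inequality.\\
3) On a cone, $K^X_{\kappa_{1+\alpha}}\eqct K^{X^{(\alpha)}}_\kappa$,
also for conditional complexities.
\end{proposition}

\begin{proof}
1) The pair $(c,z)$ depends continuously on a name of its graphs, so
$\kappa_\xi$ is in the class. If $f$ is given by the set $S$ with
parameter $c$, send $z$ to a name of the graphs of $c,z$. Applied to
constants, this gives surjectivity.
\medskip\\
2) On $\dom\rho^\uparrow$, with $x=\rho(a)$ and $y_i=\rho(b_i)$, we have
\begin{align*}
y_x=n&\iff\exists i\ (x=i\wedge y_i=n),\\
y_x\geq n&\iff\exists i\ (x\geq i\wedge y_i\geq n),\\
y_x\leq n&\iff\exists i\ (x\leq i\wedge\forall j\leq i\ \ y_j\leq n).
\end{align*}
These equivalences hold whatever truth values are given to the conditions
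on $y_j$ for $j>x$. So in the relevant line we may replace each condition
on the right by a $\Sig\xi$ set which agrees with it on $\dom\rho$. The
last assertion follows from 1) and Proposition \ref{prop:triangle}.
\medskip\\
3) By (F5), the function
$(X,p,x)\mapsto\kappa(W^{X^{(\alpha)}}_{p,x})$ is in the class of
$\kappa_{1+\alpha}$. By 1), it reduces to $\kappa_{1+\alpha}$ by a
continuous map. This gives $\leqct$ as soon as $X$ computes the map.
Conversely, let $S$ witness that $\kappa_{1+\alpha}$ is in its class. On
a cone the sets $S(w^X_{p,x})$ are uniformly r.e.\ in $X^{(\alpha)}$,
which gives the other inequality.
\end{proof}

\begin{remark}
The representations $Church$, $card$, $\Delta card$, $ord$ belong to
$\Uni_1$, $\Max_1$, $\Uni_2$, $\Max_2$ respectively. By the relativized
results of \cite{FG} and Theorem \ref{thm:inv}, each of them is
$\succeq$ the canonical representation of its class. So, by 1) and 2),
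all four satisfy the monotone triangle inequality. For $card$ this is
visible directly: from $A,B_0,B_1,\ldots$ one can enumerate
$\{n:\exists i\leq card(A)\ \ n<card(B_i)\}$.
\end{remark}

\section{Main Theorem}

\subsection{Statements}

\begin{theorem}[Main Theorem]\label{thm:main}\mbox{}\\
1) Let $\rho$ be a Borel representation which satisfies the monotone
triangle inequality (Def.\ \ref{def:triangle}). Then there is a countable
ordinal $\alpha$ such that one of the equalities
\[
K^X_\rho\eqct K^{X^{(\alpha)}},\qquad
K^X_\rho\eqct K^{X^{(\alpha)}}_{\mx},\qquad
K^X_\rho\eqct K^{X^{(\alpha)}}_{\mn}
\]
holds on a cone, also for conditional complexities. The ordinal and the
equality are uniquely determined by $\rho$.
\medskip\\
2) For every countable $\alpha$, each of the three equalities holds on a
cone for some such $\rho$.
\end{theorem}

\begin{theorem}\label{thm:jump}
For a Borel representation $\rho$, the following conditions are
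equivalent.
\begin{enumerate}
\item[(a)] There is a countable $\alpha$ such that
$K^X_\rho\eqct K^{X^{(\alpha)}}$ on a cone.
\item[(b)] {\em Symmetry of information.} On a cone,
\[
K^X_\rho(x)+K^X_\rho(y\mid x)=K^X_\rho(y)+K^X_\rho(x\mid y)+O(\log s),
\]
where $s$ is the sum of the four complexities.
\item[(c)] $\rho$ satisfies the full triangle inequality.
\item[(d)] {\em Conservation of information.} On a cone, for every
program $p$ there is $c$ such that $K^X_\rho(y)\leq K^X_\rho(x)+c$
whenever $\rho(W^X_{p,x})=y$.
\end{enumerate}
\end{theorem}

{\em Until the end of \S\ref{sub:proof}, we fix a Borel representation
$\rho$ and an integer $C$ such that $\rho^\uparrow\preceq_C\rho$.}
If $x,y_0,y_1,\ldots$ are functions on the same space, $y_x$ denotes
$z\mapsto y_{x(z)}(z)$. The hypothesis is used only through the next
lemma.

\begin{lemma}\label{lem:subst}
Suppose $x\preceq_k\rho$ and $y_i\preceq_1\rho$ for all $i$. Restrict
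$y_x$ to the points $z$ at which $y_0(z),\ldots,y_{x(z)}(z)$ are defined
and nondecreasing. This restriction is $\preceq_{Ck}\rho$. In particular
$h\circ x\preceq_{Ck}\rho$ for every nondecreasing $h:\nat\to\nat$.
\end{lemma}

\begin{proof}
Combining each of the $k$ maps for $x$ with the maps for the $y_i$ shows
that the restriction is $\preceq_k\rho^\uparrow$. For the last assertion
take $y_i=h(i)$.
\end{proof}

The lemma requires a single correct translation of each $y_i$, but it
only returns a list of translations. So it cannot be iterated as it
stands. We remove the lists for bounded functions in \S\ref{sub:bounded},
and for majorants of unbounded functions in \S\ref{sub:unbounded}. We
then look at the first Borel level whose bounded functions $\rho$ fails
to translate, and obtain matching bounds for $K_\rho$ there.

\subsection{Bounded functions}\label{sub:bounded}

The letter $\cL$ denotes one of the classes $\Sig\xi$, $\Pii\xi$,
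$\Pii{<\xi}$. Each is closed under finite unions, finite intersections
and continuous preimages.

\begin{definition}\mbox{}\\
1) An {\em $\cL$-function} is a total function $g$ such that
$\{g\geq n\}\in\cL$ for all $n$.\\
2) $\rho$ {\em captures} $\cL$ if there is $m$ such that all bounded
$\cL$-functions are $\preceq_m\rho$.\\
3) A finite set $G\subseteq\nat$ is {\em rich} for $\cL$ if all
$\cL$-functions with values in $G$ are $\preceq_1\rho$. Otherwise it is
{\em poor}.
\end{definition}

Sets with at most one element are rich, and so are subsets of rich sets.
We treat two situations together:
\begin{itemize}
\item[$(\Pi)$] $\cL=\Pii\xi$, $I\subseteq\nat$, and $\lhd$ is the order
$<$ on $I$;
\item[$(\Sigma)$] $\cL=\Sig\xi$, $I\subseteq\nat$ is finite, and $\lhd$
is the order $>$ on $I$.
\end{itemize}
In both, every element of $I$ has finitely many $\lhd$-predecessors.
Also, a total $g$ with values in $I$ is an $\cL$-function exactly when
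all the sets $\{g\lhd n\}$, $n\in I$, are $\Sig\xi$.

\begin{lemma}\label{lem:cert}
In situation $(\Pi)$ or $(\Sigma)$, there are $\Sig\xi$ sets
$P_s\subseteq\Baire$, indexed by the finite sets $s\subseteq I$, such
that:
\begin{enumerate}
\item[i.] $P_\emptyset=\Baire$, and $P_s=\emptyset$ if $s$ is poor;
\item[ii.] if $w\in P_s$, $\rho(w)=n\in I$ and $n\lhd u$ for all
$u\in s$, then $w\in P_{s\cup\{n\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each poor $G\subseteq I$, choose an $\cL$-function
$g\not\preceq_1\rho$ with values in $G$, and take $\delta$ from Lemma
\ref{lem:game}. Then $d_G=g\circ\delta$ is an $\cL$-function with values
in $G$, and $d_G(w)\neq\rho(w)$ for all $w\in\dom\rho$.

For $s\neq\emptyset$, let $P_s$ be the set of $w$ such that
$d_G(w)\notin s$ for every poor $G\subseteq I$ having $s$ as a
$\lhd$-final segment. There are finitely many such $G$. For each of them
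the condition says that $d_G(w)$ is $\lhd$-below the $\lhd$-least element
of $s$. So $P_s$ is $\Sig\xi$.

If $s$ is poor, the choice $G=s$ shows that $P_s$ is empty. For ii, let
$G$ be poor with final segment $s\cup\{n\}$. Then $s$ is also a final
segment of $G$, so $d_G(w)\notin s$. Moreover $d_G(w)\neq\rho(w)=n$.
\end{proof}

\begin{lemma}\label{lem:small}
In situation $(\Pi)$ or $(\Sigma)$, suppose that rich sets have at most
$k$ elements. Then there are $\Sig\xi$ sets
$S_1,\ldots,S_k\subseteq\Baire\times I$ such that, whenever
$\rho(w)\in I$, it is the $\lhd$-greatest element of some $S_j(w)$.
\end{lemma}

\begin{proof}
For $j\geq1$, let $S_j(w)$ consist of the $\lhd$-least elements of the
sets $s$ of size $j$ with $w\in P_s$. By i, it is empty for $j>k$. Let
$n=\rho(w)\in I$. By i and ii, $n\in S_1(w)$. Take the largest $j$ with
$n\in S_j(w)$. If $n\lhd n'$ for some $n'\in S_j(w)$, then ii gives
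$n\in S_{j+1}(w)$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:large}
If $\rho$ captures $\cL$, there is an infinite $H\subseteq\nat$ all of
whose finite subsets are rich for $\cL$.
\end{lemma}

\begin{proof}
Let $m$ witness that $\rho$ captures $\cL$. It suffices to split every
nonempty finite set $F$ into $m$ rich sets, possibly empty. K\"onig's
lemma then gives an $m$-colouring of $\nat$ whose finite monochromatic
sets are rich, and we take an infinite colour class.
\medskip\\
1) Let $\cL$ be $\Pii\xi$ or $\Sig\xi$, and suppose that $F$ has no such
splitting. Apply Lemma \ref{lem:cert} with $I=F$. Say that
$w\in\Baire^m$ {\em covers} a set if this set is a disjoint union
$s_1\cup\cdots\cup s_m$ with $w_j\in P_{s_j}$ for all $j$. This is a
$\Sig\xi$ condition on $w$. By i, every $w$ covers $\emptyset$ and none
covers $F$.

Put $F_v=\{u\in F:v\unlhd u\}$, and let $d(w)$ be the $\lhd$-greatest
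$v\in F$ such that $w$ does not cover $F_v$. Then $d(w)\lhd v$ if and
only if $w$ covers $F_u$ for all $u\in F_v$. So $d$ is a bounded
$\cL$-function.

By maximality, $w$ covers $F_{d(w)}\setminus\{d(w)\}$. If
$\rho(w_j)=d(w)$, property ii lets us add $d(w)$ to $s_j$, so that $w$
covers $F_{d(w)}$. This is impossible. By Lemma \ref{lem:game}, with
$\delta$ the identity, $d\not\preceq_m\rho$. This contradicts the choice
of $m$.
\medskip\\
2) Let $\cL=\Pii{<\xi}$. If $\xi=1$, all finite sets are rich. If $\xi$
is a successor, 1) applies. If $\xi$ is a limit, 1) splits $F$ into $m$
sets rich for $\Pii\eta$, for each $\eta<\xi$. There are finitely many
splittings, so one of them works for cofinally many $\eta<\xi$. It works
for $\cL$, because a bounded $\cL$-function is a $\Pii\eta$-function for
all large enough $\eta<\xi$.
\end{proof}

\begin{proposition}\label{prop:approx}
Suppose that $\rho$ captures $\cL$.\\
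1) Every bounded $\cL$-function is $\preceq_C\rho$.\\
2) If $y_0\leq y_1\leq\cdots$ are bounded $\cL$-functions and
$x\preceq_k\rho$, then $y_x\preceq_{C^2k}\rho$.
\end{proposition}

\begin{proof}
Let $a:\nat\to H$ be the increasing enumeration of the set given by Lemma
\ref{lem:large}. Let $h$ be nondecreasing with $h(a(n))=n$. For every
bounded $\cL$-function $g$ we have $a\circ g\preceq_1\rho$. Composing
with $h$ gives 1), by Lemma \ref{lem:subst}. The same lemma gives
$a\circ y_x\preceq_{Ck}\rho$, and composing with $h$ gives 2).
\end{proof}

\subsection{Unbounded functions}\label{sub:unbounded}

\begin{definition}
For a function $g$ on $Z$, define $g^\vee$ on $\bigsqcup_{k\geq1}Z^k$ by
\[
g^\vee(z_1,\ldots,z_k)=\max(g(z_1),\ldots,g(z_k))
\]
when all the terms are defined. Call $g$ {\em tame} if
$g^\vee\preceq\rho$.
\end{definition}

Tameness is preserved by restriction, by continuous substitution, by
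$g\mapsto g^\vee$, and by taking the maximum of two functions. The class
$\Uni_\xi$ is closed under $g\mapsto g^\vee$. So all its members are tame
if $\uni_\xi\preceq\rho$.

\begin{lemma}\label{lem:major}\mbox{}\\
1) Every tame $g$ has a tame majorant $G\preceq_1\rho$ with the same
domain.\\
2) If $y_0,y_1,\ldots$ are tame and $x\preceq\rho$, then
$\max_{i\leq x}y_i$ has a majorant $\preceq\rho$.
\end{lemma}

\begin{proof}
1) We may assume that $g$ is a function on $\Baire$. Let
$\varphi_1,\ldots,\varphi_m$ witness $g^\vee\preceq_m\rho$. The Borel
sets
\[
D_j=\{u\in(\dom g)^m:\rho(\varphi_j(u))=g^\vee(u)\}\qquad(1\leq j\leq m)
\]
cover $(\dom g)^m$. In game number $j$, player I builds $z\in\Baire$ and
II builds $u\in\Baire^m$, with I moving first in each round. Player II
wins if $z\notin\dom g$, or if $u\in D_j$ and $g^\vee(u)\geq g(z)$.

Suppose that I has a winning strategy in each of the $m$ games. By
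recursion on the rounds, define $u=(u_1,\ldots,u_m)$ so that $u_j$ is the
play of the $j$-th strategy against $u$. Then every $u_j$ is in $\dom g$,
so $u\in D_j$ for some $j$. Since $g^\vee(u)\geq g(u_j)$, player II wins
this play of game $j$, a contradiction.

By (F1), II has a winning strategy in some game $j$. It defines a
continuous map $\psi:\Baire\to\Baire^m$. Let $G$ be the restriction of
$g^\vee\circ\psi$ to $\dom g$. Then $G$ is tame, and on $\dom g$ we have
$g\leq G=\rho\circ\varphi_j\circ\psi$.
\medskip\\
2) Apply 1) to $y_0$ to get $G_0$, and to $\max(G_i,y_{i+1})$ to get
$G_{i+1}$. Wherever $x$ and $y_0,\ldots,y_x$ are defined, the values
$G_0,\ldots,G_x$ are defined and nondecreasing, and
$G_x\geq\max_{i\leq x}y_i$. Apply Lemma \ref{lem:subst}.
\end{proof}

\begin{proposition}\label{prop:tame}
Suppose that $\rho$ captures $\cL$ and that one of the following holds:
\begin{enumerate}
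\item[(A)] $\cL=\Sig\xi$ and $\uni_\xi\preceq\rho$;
\item[(B)] $\cL=\Pii{<\xi}$, $\xi$ is a limit, and $\uni_\eta\preceq\rho$
for all $\eta<\xi$.
\end{enumerate}
Let $f$ be a function such that each $\{f\geq n\}$ is the intersection of
$\dom f$ with a set in $\cL$. Then $f$ has a majorant $\preceq_1\rho$.
\end{proposition}

\begin{proof}
1) {\em Reduction to total functions.} If $f$ has no such majorant, Lemma
\ref{lem:game} gives an $\cL$-function $d=f\circ\delta$ with $d>\rho$ on
$\dom\rho$. By the same lemma, $d$ has no majorant $\preceq_1\rho$. In
view of Lemma \ref{lem:major}, it is thus enough to show that every
$\cL$-function $d$ on $\Baire$ is tame.

For $B\in\cL$, let $d_B$ be $d$ on $B$ and $0$ elsewhere. Both $d_B$ and
$d_B^\vee$ are $\cL$-functions. Call $B$ {\em good} if $d_B$ is tame. We
must show that $\Baire$ is good. We use two criteria.
\begin{itemize}
\item[$(*)$] {\em $B\in\cL$ is good if $d_B^\vee$ has a majorant
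$x\preceq\rho$.}\\
Indeed $d_B^\vee=y_x$ for $y_i=\min(d_B^\vee,i)$, and Proposition
\ref{prop:approx} applies. In particular, $B\in\cL$ is good if it is
included in a good set, or if $d$ is bounded on it.
\item[$(**)$] {\em Let $B\in\cL$ and let $B_0,B_1,\ldots$ be good. Let
$s$ be a total function with $z\in B_{s(z)}$ for all $z\in B$. If
$s^\vee$ has a majorant $x\preceq\rho$, then $B$ is good.}\\
Indeed $d_B^\vee\leq\max_{n\leq x}d_{B_n}^\vee$, and the $d_{B_n}^\vee$
are tame. Apply Lemma \ref{lem:major} and $(*)$.
\end{itemize}
2) {\em Case (A).} By (F4), take a finer Polish topology
$\tau\subseteq\Sig\xi$ in which all the sets $\{d\geq n\}$ are open. Let
$O$ be the union of all good $\tau$-open sets. It is the union of
countably many of them. So, by (F2) and $(*)$, it is a disjoint union of
good $\Del\xi$ sets $B_0,B_1,\ldots$

We first show that $O$ is good. Let $s=n$ on $B_n$ and $s=0$ off $O$. For
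a tuple $(z_1,\ldots,z_k)$, let $c$ be the number of $j$ with $z_j\in O$.
Let $y_i$ be the least $n$ such that $z_j\in B_0\cup\cdots\cup B_n$ for
at least $i$ indices $j$; it is defined exactly when $i\leq c$. On each
$\Baire^k$ the function $c$ is a bounded $\Sig\xi$-function. Hence
$c\preceq_C\rho$, by Proposition \ref{prop:approx} and gluing. Each $y_i$
is in $\Uni_\xi$, hence tame. Since $s^\vee=\max_{i\leq c}y_i$, Lemma
\ref{lem:major} and $(**)$ show that $O$ is good.

Suppose that the $\tau$-closed set $F=\Baire\setminus O$ is nonempty. It
is covered by the $\tau$-closed sets $\{d\leq b\}$. By Baire's theorem,
there are $b$ and a $\tau$-open set $V$ meeting $F$ such that $d\leq b$
on $V\cap F$. Then $d_V^\vee\leq\max(b,d_O^\vee)$, so $V$ is good by
$(*)$. Hence $V\subseteq O$, a contradiction. Thus $O=\Baire$.
\medskip\\
3) {\em Case (B).} Here $\cL=\bigcup_{\eta<\xi}\Sig\eta$ is an algebra.
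For each $j$, (F4) gives $\eta_j<\xi$ and a finer Polish topology
$\tau_j\subseteq\Sig{\eta_j}$ in which $\{d=j\}$ is open. Fix a complete
metric for each $\tau_j$.

Let $B\in\cL$ be not good, and let $j,l\in\nat$. Cover $\Baire$ by
$\tau_j$-open sets $V_0,V_1,\ldots$ of $\tau_j$-diameter $\leq2^{-l}$. By
(F2) there is a total $s\in\Uni_{\eta_j}$ with $z\in V_{s(z)}$ for all
$z$. This $s$ is tame. So, by $(**)$, some $B\cap V_n$ is not good.

Suppose that $\Baire$ is not good. Treating all pairs $(j,l)$ in turn, we
get a decreasing sequence $(A_n)$ of sets in $\cL$ which are not good,
and whose diameters tend to $0$ in each of the metrics. The $A_n$ are
nonempty; choose $z_n\in A_n$. The sequence $(z_n)$ converges in every
$\tau_j$. All these topologies refine that of $\Baire$, so the limit is
always the same point $z$. For $j=d(z)$, the set $\{d=j\}$ is a
$\tau_j$-neighbourhood of $z$. It therefore contains $A_n$ for large $n$.
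Then $A_n$ is good by $(*)$, a contradiction.
\end{proof}

\subsection{Upper bounds for $K_\rho$}

\begin{theorem}\label{thm:upper}
Suppose that $\rho$ captures $\Sig\eta$ and $\Pii\eta$ for all
$\eta<\xi$. Then $\rho$ captures $\Pii{<\xi}$, and:\\
1) $\uni_\xi\preceq\rho$;\\
2) if $\rho$ captures $\Sig\xi$ then $\mx_\xi\preceq\rho$;\\
3) if $\rho$ captures $\Pii\xi$ then $\mn_\xi\preceq\rho$.
\end{theorem}

\begin{proof}
The clopen sets are always captured. For $\xi>1$, Proposition
\ref{prop:approx} shows that all the classes $\Pii\eta$, $\eta<\xi$, are
captured with the same constant $C$. So $\rho$ captures $\Pii{<\xi}$. We
prove 1)--3) by induction on $\xi$.
\medskip\\
1) Let $f\in\Uni_\xi$. By (F2), there are sets $A_i\in\Pii{<\xi}$
covering $\dom f$, and integers $v_i$, such that $f=v_i$ on
$A_i\cap\dom f$. Let $t(z)$ be the least $i$ with $z\in A_i$.

If $\xi=1$, send $z$ to $t(z)$ zeros followed by a fixed name
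representing $v_{t(z)}$, and to the zero sequence if $t(z)$ is undefined.
This map is continuous, so $f\preceq_1\rho$.

Let $\xi>1$. We have
$\{t\geq n\}=\dom t\setminus(A_0\cup\cdots\cup A_{n-1})$. If
$\xi=\eta+1$ then $t\in\Max_\eta$, so $t\preceq\rho$ by 2) at $\eta$. If
$\xi$ is a limit, Proposition \ref{prop:tame}(B) applies to $t$, by 1)
below $\xi$. In both cases $t$ has a majorant $x\preceq\rho$. Put
\[
y_i(z)=\max\bigl(\{0\}\cup\{v_j:j\leq i,\ z\in A_j\}\bigr).
\]
These are bounded $\Pii{<\xi}$-functions, nondecreasing in $i$, and
$f=y_x$ on $\dom f$. By Proposition \ref{prop:approx}, $f\preceq\rho$.
\medskip\\
2) Let $f\in\Max_\xi$ be given by $S$. By 1) and Proposition
\ref{prop:tame}(A), it has a majorant $x\preceq\rho$. The bounded
$\Sig\xi$-functions $y_i(z)=\max(\{0\}\cup(S(z)\cap[0,i]))$ are
nondecreasing in $i$, and $f=y_x$ on $\dom f$. Apply Proposition
\ref{prop:approx}.
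\medskip\\
3) Let $f\in\Min_\xi$ be given by $S$. By (F2), some $x\in\Uni_\xi$
satisfies $x(z)\in S(z)$ on $\dom f$. By 1), $x\preceq\rho$. The bounded
$\Pii\xi$-functions $y_i(z)=\min(S(z)\cup\{i\})$ are nondecreasing in
$i$, and $f=y_x$ on $\dom f$. Apply Proposition \ref{prop:approx}.
\end{proof}

\subsection{Lower bounds for $K_\rho$}

\begin{theorem}\label{thm:lower}\mbox{}\\
1) If $\rho$ does not capture $\Pii\xi$ then $\rho\preceq\mx_\xi$.\\
2) If $\rho$ captures $\Pii{<\xi}$ but not $\Sig\xi$ then
$\rho\preceq\mn_\xi$.
\end{theorem}

\begin{proof}
Suppose that $\{a(0)<\cdots<a(n)\}$ is rich for $\cL$, and let $g\leq n$
be an $\cL$-function. Then $a\circ g\preceq_1\rho$, so $g\preceq_C\rho$
by Lemma \ref{lem:subst}. Consequently, if $\cL$ is not captured, the
size of its rich sets is bounded by some $k$.
\medskip\\
1) Apply Lemma \ref{lem:small} in situation $(\Pi)$ with $I=\nat$. Each
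value $\rho(w)$ is one of the $k$ values $\max S_j(w)$, and the functions
$w\mapsto\max S_j(w)$ are in $\Max_\xi$.
\medskip\\
2) We first show that the function $\rho$ has a majorant
$\preceq\uni_\xi$. Suppose not, and let $g$ be any $\Sig\xi$-function
bounded by some $m\geq1$. Lemma \ref{lem:game}, applied to the
representation $\uni_\xi$, gives a continuous
$\delta:\Baire^m\to\dom\rho$ with $\rho(\delta(w))>\uni_\xi(w_j)$
whenever the latter is defined.

For $1\leq j\leq m$, write $\{g\geq j\}=\bigcup_tA_{j,t}$ with
$A_{j,t}\in\Pii{<\xi}$. Let $t_j(z)$ be the least $t$ with
$z\in A_{j,t}$. Then $t_j\in\Uni_\xi$, so on $\{g\geq j\}$ we have
$t_j=\uni_\xi\circ\varphi_j$ for some continuous $\varphi_j$. Put
\begin{align*}
x(z)&=\rho\bigl(\delta(\varphi_1(z),\ldots,\varphi_m(z))\bigr),\\
y_i(z)&=\max\bigl(\{0\}\cup\{j:\exists t\leq i\ \ z\in A_{j,t}\}\bigr).
\end{align*}
The function $x$ is total, $x\preceq_1\rho$, and $x>t_j$ on
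$\{g\geq j\}$. The $y_i$ are bounded $\Pii{<\xi}$-functions,
nondecreasing in $i$, and $g=y_x$. By Proposition \ref{prop:approx},
$g\preceq_{C^2}\rho$. So $\rho$ captures $\Sig\xi$, contrary to the
hypothesis.

Hence there are $b_1,\ldots,b_l\in\Uni_\xi$ such that, for every
$w\in\dom\rho$, some $b_i(w)$ is defined and $\geq\rho(w)$. For each $n$,
apply Lemma \ref{lem:small} in situation $(\Sigma)$ with $I=[0,n]$, and
call the resulting sets $S^n_1,\ldots,S^n_k$. The $kl$ functions
\[
w\mapsto\min S_j^{\,b_i(w)}(w)
\]
are in $\Min_\xi$, and $\rho(w)$ is always one of their values at $w$. So
$\rho\preceq\mn_\xi$.
\end{proof}

\subsection{$K_\rho$ and the Min/Max hierarchy}\label{sub:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]\mbox{}\\
1) By Proposition \ref{prop:triangle}, $\rho^\uparrow\preceq_C\rho$ for
some $C$, so the preceding subsections apply.

Let $d(w_1,\ldots,w_C)$ be the least integer which is not among the
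$\rho(w_i)$. This function is total, bounded and Borel, so it is a
$\Pii\eta$-function for some $\eta$. By Lemma \ref{lem:game},
$d\not\preceq_C\rho$. By Proposition \ref{prop:approx}, $\rho$ does not
capture $\Pii\eta$.

So there is a least $\xi=1+\alpha$ such that $\rho$ fails to capture at
least one of $\Sig\xi$, $\Pii\xi$. We apply Theorems \ref{thm:upper} and
\ref{thm:lower} at this $\xi$.
\begin{itemize}
\item If $\rho$ captures $\Sig\xi$ but not $\Pii\xi$, then
$\rho\equiv\mx_\xi$.
\item If $\rho$ captures $\Pii\xi$ but not $\Sig\xi$, then
$\rho\equiv\mn_\xi$.
\item If $\rho$ captures neither, then $\uni_\xi\preceq\rho$,
$\rho\preceq\mx_\xi$ and $\rho\preceq\mn_\xi$. So there are finitely many
$f_i\in\Max_\xi$ and $g_j\in\Min_\xi$ such that each $w\in\dom\rho$
satisfies $\rho(w)=f_i(w)=g_j(w)$ for some $i,j$. The restriction of
$f_i$ to $\{f_i=g_j\}$ is in $\Uni_\xi$. Hence $\rho\equiv\uni_\xi$.
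\end{itemize}
Theorem \ref{thm:inv} and Proposition \ref{prop:canon} turn these
equivalences into the stated equalities. Uniqueness follows from
Proposition \ref{prop:hier}, since $X^{(\alpha+1)}\leq_TX^{(\beta)}$ on a
cone when $\alpha<\beta$.
\medskip\\
2) Take $\uni_{1+\alpha}$, $\mx_{1+\alpha}$ and $\mn_{1+\alpha}$, and use
Proposition \ref{prop:canon}.
\end{proof}

\subsection{$K_\rho$ and the iterated jumps}

\begin{proof}[Proof of Theorem \ref{thm:jump}]\mbox{}\\
1) {\em (a) implies (b) and (d).} By Proposition \ref{prop:canon} and
Theorem \ref{thm:inv}, (a) gives $\rho\equiv\uni_{1+\alpha}$. So, on a
cone, the equality in (a) also holds for conditional complexities. Then
(b) is the Kolmogorov--Levin theorem (see \cite{LV}) relative to
$X^{(\alpha)}$. Condition (d) follows from
$K(y)\leq K(x)+2K(y\mid x)+O(1)$ relative to $X^{(\alpha)}$.
\medskip\\
2) {\em (b) implies (c).} The error term is at most $s/3+O(1)$. This
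gives the full triangle inequality with $h(k)=2k+O(1)$.
\medskip\\
3) {\em (d) implies (c).} Fix $k$. Some program outputs, on input $x$, a
set representing $\langle k,x\rangle$. Suppose that the function
$w\mapsto\langle k,\rho(w)\rangle$ is not $\preceq\rho$. Then, on a cone,
Lemma \ref{lem:diag} gives integers $x=\rho(z_L)$ with
$K^X_\rho(x)\leq\log L+O(1)$ and $K^X_\rho(\langle k,x\rangle)>L$. This
contradicts (d). So this function is $\preceq_{m_k}\rho$ for some $m_k$.

Suppose that $\rho^\circ\not\preceq\rho$. Take $X$ in the cone of (d) and
in that of Lemma \ref{lem:diag} for $\rho^\circ$. Require also that $X$
computes the $m_k$ and the corresponding reductions, uniformly in $k$.
For $L=k+\lceil\log m_k\rceil$, write $z_L=(a^k,b^k_0,b^k_1,\ldots)$ and
put $x_k=\langle k,\rho(a^k)\rangle$. A name representing $x_k$ is
determined by $k$ and the choice of one of $m_k$ maps. Hence
\[
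K^X_\rho(x_k)\leq\log m_k+O(\log k).
\]
Let $p$ enumerate $E(b^k_i)$ on input $\langle k,i\rangle$. Then
$\rho(W^X_{p,x_k})=\rho^\circ(z_L)$ has complexity greater than
$k+\log m_k$. For large $k$ this contradicts (d). So
$\rho^\circ\preceq\rho$, which is (c) by Proposition \ref{prop:triangle}.
\medskip\\
4) {\em (c) implies (a).} Let $\rho^\circ\preceq_C\rho$. Then also
$\rho^\uparrow\preceq_C\rho$. Moreover, the proof of Lemma
\ref{lem:subst} now shows that $g\preceq_m\rho$ implies
$h\circ g\preceq_{Cm}\rho$ for every $h:\nat\to\nat$, monotone or not.

A total function $g\leq n$ is a $\Sig\xi$-function if and only if $n-g$
is a $\Pii\xi$-function. So $\rho$ captures $\Sig\xi$ if and only if it
captures $\Pii\xi$. Only the third case of \S\ref{sub:proof} can
therefore occur. Thus $\rho\equiv\uni_{1+\alpha}$ for some $\alpha$,
which gives (a).
\end{proof}

\end{document}
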